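# Matching Polyhedra of Graphs With Few Disjoint Odd Circuits

Claude

*Autonomous unpublished manuscript*

Let C be the convex hull of the matchings of a graph with n nodes. Graphs of maximum degree three are constructed in which every two odd circuits meet, and for which every linear system projecting onto C has 2^{Ω(√n)} inequalities. For graphs without two disjoint odd circuits, the order of this exponent is best possible. Where at most k node-disjoint odd circuits are allowed, 1 ≤ k ≤ n/3, the worst-case exponent is shown to be √(kn) to within a factor O(log(k+1)).

## Section 1

Examples are given of graphs which are very nearly bipartite, and whose matchings nevertheless cannot be described by a small linear program, even with auxiliary variables.

Edmonds [6] described the convex hull C of the matchings of a graph by nonnegativity, one inequality for each node, and one for each odd set of nodes. When there is no odd circuit, the odd sets can be dropped. At the other extreme, Rothvoss [15] proved that every linear description for the complete graph has exponential size. We ask how soon this difficulty appears.

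A natural measure is the largest number k of node-disjoint odd circuits, since the largest absolute subdeterminant of the node inequalities is 2^k [11]. Rothvoss's theorem gives a lower bound 2^{Ω(k)}, which is only a constant when k is fixed.

There are reasons to expect the case k = 1 to be easy. The blossoms in theorem (M) of [6] then form a single chain. For an even number of nodes, the *perfect* matchings need no odd-set inequality at all. The transposed problem, that of stable sets, has a description of size O(n²), by a theorem of Conforti, Fiorini, Huynh, and Weltge [5]. Our examples for k = 1 also lie on a fixed surface, where perfect matchings have small descriptions by results of Barahona [2] and Gerards [9].

We prove that for k = 1 the worst-case size for C is 2^{Θ(√n)}. For all k we determine the exponent up to logarithmic factors in k. I know of no earlier superpolynomial lower bound for any fixed k. The closest result is that of Jia, Svensson, and Yuan [13], who obtain an exponential bound for perfect matchings of a bipartite graph with an added parity condition. Here no side condition is imposed. Rothvoss's theorem has recently been extended to semidefinite descriptions [14]; the present paper treats only linear ones.

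The comparison of slacks in section 5 descends from [15] and from its information-theoretic relatives [4] and [10]. The use of a chain of nearly equal inputs, and the conditioning which makes two inputs independent, come from [3]. The main new step, in sections 6 and 7, lets such chains cross one another within a planar bipartite graph. The upper bound in section 8 combines known devices: growing balls [8], [12], covering matchings by bipartite subgraphs [7], and forming the convex hull of a union [1].

## Section 2

Let G be a finite graph, with a real variable x for each edge. By theorem (P) of [6], the convex hull C of the matching vectors of G is given by the following inequalities.

(1) x ≥ 0, for every edge.

(2) Σx ≤ 1 for every node, summed over the edges which meet it.

(3) Σx ≤ (|S| − 1)/2 for every odd set S of nodes, summed over the edges with both ends in S.

An *extension* of C is a system of linear equations and inequalities, in any number of variables, whose solution set is mapped onto C by an affine map. Its *size* is its number of inequalities. Let xc(G) be the least size of an extension of C. Let X(n,k) be the maximum of xc(G) over graphs with n nodes and at most k node-disjoint odd circuits.

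**THEOREM (X):** *There are absolute constants γ, Γ > 0 such that, for all integers n and k with 1 ≤ k ≤ n/3,*

exp( γ √(kn) / ln(k+1) ) ≤ X(n,k) ≤ exp( Γ √(kn ln(k+1)) ).

*In particular X(n,k) = 2^{Θ(√n)} for each fixed k ≥ 1. For k = 1 the lower bound holds already for graphs of maximum degree at most three which can be drawn without crossings on a Möbius band.*

No attempt is made to obtain good constants.

## Section 3

For an odd set S and a matching M, let σ(S,M) be the slack of M in (3). That is, σ(S,M) is (|S| − 1)/2 minus the number of edges of M with both ends in S.

We use the easy half of a theorem of Yannakakis [16]. Suppose C has an extension of size K − 1. For each M fix a solution of the extension which maps to M. By linear programming duality, the slack of any inequality (3) is, on the solution set, a nonnegative combination of the K − 1 slacks of the extension and the constant 1. Hence there are nonnegative functions f_ν and g_ν such that

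(4) σ(S,M) = Σ f_ν(S) g_ν(M), summed over ν = 1, …, K.

We shall show that K must be large. Only slacks 0, 1, and 2 are used.

## Section 4

The graph is laid out on the following network. Fix an integer d ≥ 0 and a multiple N of 12 with N ≥ 12(d+1). Put m = 2^d N/12. For k = 1 only d = 0 is needed, and the network is then a ring of five boards.

For each c modulo 5, each ℓ = 0, …, d, and each u in {0,1}^d, there is a *board* (c,ℓ,u), said to be of *class* c. It is a square array of cells with N rows and N columns. A *lane* leads from the top of a column of one board to the left end of a row of another. Every row and every column has exactly one lane. The lanes are grouped into *bundles* of two kinds.

For 1 ≤ ℓ ≤ d, an *inner bundle* of N/2 lanes leads from (c,ℓ−1,u) to (c,ℓ,u′) whenever u and u′ agree outside coordinate ℓ. It joins the left or right half of the columns to the upper or lower half of the rows. Columns taken from left to right are joined to rows taken from top to bottom.

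A *terminal bundle* of N lanes leads from (c−1,d,u) to (c,0,u). Here columns taken from left to right are joined to rows taken from bottom to top. Each lane of a terminal bundle carries a node, called a *terminal*.

A *wire* of class c starts at a terminal, passes through one board (c,ℓ,·) for each ℓ = 0, …, d, and ends at a terminal. In each board it enters by a row, runs right to some cell, turns there, and leaves by the column of that cell. Its first and last boards may be chosen freely. They determine its bundles, and it may take any lane in each of these.

A *wiring* is a set of wires no two of which share a lane. A terminal is *free* if it is on no wire of the wiring.

**THEOREM (W):** *For d and N as above there is a graph G, whose nodes include the terminals, with properties (a) through (d) below. For each wiring and each assignment i of marks i_w ∈ {0, …, 5} to its wires, there is a node set S(i). For each wiring and each assignment j of marks j_w ∈ {0, …, 4}, there is a matching M(j).*

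(a) G has at most A(d+1)2^d N² nodes, where A is an absolute constant. It has at most 5d2^d + 1 node-disjoint odd circuits.

(b) If i_w is j_w or j_w + 1 for every wire w, then S(i) is the set of ends of some of the edges of M(j).

(c) A free terminal is not in S(i) and meets no edge of M(j).

(d) Deleting from the wiring a wire with j_w = 0 does not change M(j). Deleting a wire with i_w = 0 does not change S(i). Deleting a wire with i_w = 5 removes its two terminals from S(i) and changes nothing else.

Call i and j *compatible* if they satisfy the hypothesis of (b). For compatible marks and any odd set Q of free terminals, (b) and (c) give

(5) σ(S(i) ∪ Q, M(j)) = (|Q| − 1)/2.

## Section 5

We now derive the lower bound of theorem (X) from theorem (W).

Choose at random a wiring with m − 1 *ordinary* wires of each class, five free terminals r_0, …, r_4 called *roots*, and for each c a *special* wire w_c of class c from r_c to r_{c+1}. This is done in two stages.

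First choose, uniformly and independently, the first and last boards of each ordinary wire, and for each r_c one of the terminal bundles entering class c. Each ordinary wire now needs a lane in each of its bundles. Each root needs a lane, and each special wire needs a lane in each of its inner bundles. If some bundle has too few lanes, the experiment *fails*. Otherwise, independently in each bundle, give out distinct lanes uniformly at random.

The demand on an inner bundle is binomial with m trials and probability 2^{−d−1}. The demand on a terminal bundle is binomial with 2m − 1 trials and probability 2^{−d}. In either case the mean is at most b/6, where b ≥ N/2 is the number of lanes. The demand therefore exceeds b with probability at most (e/6)^b ≤ 2^{−N/2}. There are 5(2d+1)2^d bundles and N ≥ 12(d+1), so the experiment succeeds with probability at least 1/2.

List the compatible pairs of marks for one wire as

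(0,0), (1,0), (1,1), (2,1), …, (4,4), (5,4).

Thus *state* s, for s = 0, …, 9, is the pair (⌈s/2⌉, ⌊s/2⌋). Give each ordinary wire w an independent uniform *step* t_w in {0, …, 8}. Then let an independent fair coin put w in state t_w or state t_w + 1.

Fix a successful outcome and the steps, so that only the coins are random. The coin of w affects only i_w when t_w is even, and only j_w when t_w is odd. Hence i and j are independent.

For each c, let Q_c be the set of three roots not on w_c. Adding w_c to the ordinary wires gives a wiring. Write S_c(i,α) and M_c(j,β) for its set and its matching when w_c has marks α and β. With E denoting the mean over the coins, define

F_{νc}(α) = E f_ν(S_c(i,α) ∪ Q_c),

G_{νc}(β) = E g_ν(M_c(j,β)),

u_{νc}(s) = F_{νc}(⌈s/2⌉) G_{νc}(⌊s/2⌋),

z_ν = E f_ν(S(i) ∪ {r_0, …, r_4}) · E g_ν(M(j)).

By independence, (4), and (5),

(6) Σ_ν u_{νc}(s) = 1 for all c and s, and Σ_ν z_ν = 2.

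By (d),

(7) z_ν = F_{νc}(5) G_{νc}(0) for every c.

Let Δ_{νc} be the sum of |u_{νc}(s+1) − u_{νc}(s)| over s = 0, …, 8. We claim that

(8) Σ_c Σ_ν Δ_{νc} ≥ 1/2.

PROOF: Fix ν. Call c *good* if u_{νc}(0) > 2Δ_{νc}. For a good c, dropping the subscripts, every u(s) exceeds u(0)/2. In particular all the F(α) and G(β) are positive. By (7), with α running from 0 to 4,

z/u(0) = F(5)/F(0) = Π u(2α+1)/u(2α) ≥ 1 − Σ |u(2α+1) − u(2α)|/u(2α) ≥ 1 − 2Δ/u(0).

Thus u_{νc}(0) − 2Δ_{νc} ≤ z_ν when c is good. For any other c the left side is at most zero.

Classes c and c+2 cannot both be good. Indeed, by (d),

S_c(i,0) ∪ Q_c = S(i) ∪ {r_{c+2}, r_{c+3}, r_{c+4}} = S_{c+2}(i,5) ∪ {r_{c+4}}.

By (5), this set has slack zero against M_{c+2}(j,4) for every fall of the coins. All terms of (4) are nonnegative, so F_{νc}(0) G_{ν,c+2}(4) = 0. If both classes were good, both factors would be positive.

Any three residues modulo 5 include two of the form c and c+2. Hence at most two classes are good, and

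Σ_c ( u_{νc}(0) − 2Δ_{νc} ) ≤ 2z_ν.

Summing over ν and using (6) gives 5 − 2Σ_c Σ_ν Δ_{νc} ≤ 4. Thus (8) is verified.

Next we show that, averaging over the experiment and the steps and counting a failure as zero,

(9) the mean of Σ_ν Δ_{νc} is at most 9 √(8 ln K / m), for each c.

PROOF: Modify the experiment by omitting the four special wires other than w_c, while keeping all five roots. Any first-stage choice which succeeded before still succeeds, and the remaining lanes are distributed as before. The numbers Δ_{νc} are nonnegative and do not depend on the omitted wires. It is therefore enough to prove (9) for the modified experiment.

Give w_c a step and a coin of its own. The roots r_c and r_{c+1} are now merely the ends of w_c, so all m wires of class c play identical roles.

Fix a successful outcome and all the steps. Toss all the coins, obtaining a set S and a matching M for the wiring which includes w_c. Then draw an index ν with probability f_ν(S ∪ Q_c) g_ν(M). By (4) and (5) these probabilities sum to one.

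For a wire w of class c, let I_w be the mutual information, in natural units, between ν and the coin of w. Let δ_w be the ℓ₁ distance between the two distributions of ν conditional on that coin. The coins are independent and ν has at most K values, so ΣI_w ≤ ln K. Each conditional distribution is at distance δ_w/2 from their average, so Pinsker's inequality gives I_w ≥ δ_w²/8. By the Cauchy–Schwarz inequality, the average of δ_w over the m wires is at most √(8 ln K / m).

By symmetry, the same bound holds for the mean of δ_{w_c} over the experiment and the steps. When w_c has step t,

δ_{w_c} = Σ_ν |u_{νc}(t+1) − u_{νc}(t)|.

The step t is uniform on nine values and independent of everything else. Thus (9) is verified.

Since success has probability at least 1/2, (8) and (9) give 1/4 ≤ 45 √(8 ln K / m). Taking an extension of least size, we have

(10) ln(xc(G) + 1) ≥ m/259200.

Also xc(G) ≥ 2, since G has an edge. Hence ln xc(G) = Ω(m).

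Now let n and k be given. Take the largest d ≥ 0 with 5d2^d + 1 ≤ k. Then

k/10 ≤ (d+1)2^d ≤ k and d + 1 = O(ln(k+1)).

Suppose n ≥ 144A(d+1)³2^d. Take the largest multiple N of 12 with A(d+1)2^d N² ≤ n. Then N ≥ 12(d+1), and

m = Ω( √(n2^d/(d+1)) ) = Ω( √(kn)/(d+1) ).

The graph of theorem (W), padded with isolated nodes, gives the required bound.

Otherwise n = O(k(d+1)²), so √(kn)/ln(k+1) = O(k). In this range use the complete graph on 3k nodes, padded in the same way. It has at most k disjoint odd circuits, and by [15] every extension of its matching polyhedron has size 2^{Ω(k)}.

Thus the lower bound is proved, subject to theorem (W).

## Section 6

We first draw a graph H with crossings and parallel edges, and then remove the crossings to obtain G. Nodes are colored black and white, and each edge joins unlike colors. A terminal counts as white for the edges arriving from class c−1 and as black for the edges leaving into class c.

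Give each cell the coordinates [−6,6] × [−6,6]. It contains four nodes called *beads*:

L = (−3,0) and D = (0,−3), both white; R = (3,0) and U = (0,3), both black.

Straight edges called *links* join R to the bead L of the next cell on the right, and U to the bead D of the next cell above.

At each of the points (±6,−1) and (1,±6) there is a *relay*. This is a very short edge across the side of the cell, with its white end to the left or below and its black end to the right or above. Adjacent cells share the relay on their common side.

Ten more edges are drawn in each cell as polygonal lines. Five join beads:

- h₀ runs straight from L to R.
- h₁ runs from L through (0,4) to R.
- h₂ runs straight from L to U.
- v₀ runs straight from D to U.
- v₁ runs from D through (−4,0) to U.

The other five are called *rails*. Each joins the black end of one relay to the white end of another:

- p₀ runs straight from (−6,−1) to (6,−1).
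- p₁ runs from (−6,−1) through (0,−5) to (6,−1).
- p₂ runs from (−6,−1) through (2,−2) to (1,6).
- q₀ runs straight from (1,−6) to (1,6).
- q₁ runs from (1,−6) through (5,0) to (1,6).

No three edges cross at one point. Apart from crossings of rails with rails, the complete list of crossings is as follows.

(11) h₀ crosses v₀, and h₁ crosses v₁. The links at U, L, D, R are crossed by h₁, v₁, p₁, q₁ respectively. Rail p₀ crosses v₀ and v₁. Rail q₀ crosses h₀ and h₁. Rail p₂ crosses v₀, v₁, h₀, and h₁.

Along each lane of an inner bundle run two edges, side by side. One is a link, from U in the top cell of the column to L in the first cell of the row. The other is a rail, from the black end of the top relay of the column to the white end of the first relay of the row.

In a lane of a terminal bundle, these same four nodes are instead joined to the terminal. The two beads are joined to it by links, and the two relay nodes by rails. This completes H.

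Direct the edges from black to white. Around a crossing, the four branches occur in the cyclic order: first edge in, second edge in, first edge out, second edge out. Replace the crossing by a small hexagon

a₁, b, a₂, b₁, a, b₂

with the chord ab. The a's are white and the b's black. Cut the first edge so that it enters at a₁ and leaves from b₁. Cut the second so that it enters at a₂ and leaves from b₂. The resulting graph, which has no crossings, is G. Each edge of H has become one or more edges of G, called its *pieces*.

A matching of H determines a matching of G. Take all pieces of its edges, and in each hexagon add

- a₂b₁, b₂a₁, and ab, if neither crossing edge is in the matching;
- ba₂ and ab₂, if only the first is;
- a₁b and b₁a, if only the second is;
- ab, if both are.

Every hexagon node is then covered.

We verify (a). Each cell and lane contributes a bounded number of nodes, which gives the node count. Regard each board, with a small margin, as a disc. Regard each bundle as a band joining two discs, untwisted for an inner bundle and with a half twist for a terminal bundle. With the orders of lanes given in section 4, G lies without crossings on the resulting connected surface.

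Along a closed walk the colors alternate, except that a terminal changes color when the walk passes through it from one class to another. So a closed walk has odd length exactly when it passes through twisted bands an odd number of times. In particular, every odd circuit is a one-sided curve.

Modulo 2, a one-sided curve has intersection number 1 with itself, and disjoint curves have intersection number 0. Disjoint odd circuits are therefore linearly independent in the first homology group of the surface modulo 2. The dimension of that group is the number of bands, minus the number of discs, plus one:

5(2d+1)2^d − 5(d+1)2^d + 1 = 5d2^d + 1.

Thus (a) is verified. For d = 0 the surface is a ring with five half twists, which is a Möbius band.

## Section 7

It remains to define S(i) and M(j). The marks j will say which edges of H are *used*. The marks i will say which nodes of H are *present* and which edges are *dark*. Anything not mentioned is unused, absent, or not dark.

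Along a wire w the rules are these. Its terminals are present when i_w ≥ 2. Its links are used when j_w = 1 and are dark when i_w = 1. The rails in its lanes are used when j_w ≥ 2. In a terminal lane, only the link and rail on the wire's own side of the terminal belong to it.

All relay nodes are always present. A relay edge is used unless its side of the cell is crossed by a wire with j_w ≥ 2. Rails and relays are never dark.

Suppose w turns in a cell. No other wire visits that cell, since wires have distinct rows and distinct columns. There L and U are present when i_w = 2. Edge h₂ is used when j_w = 2 and is dark when i_w = 3. Rail p₂ is used when j_w ≥ 2.

In any other cell, write i, j for the marks of the wire passing horizontally, and i′, j′ for those of the wire passing vertically. A missing wire is given marks 0, 0. The rule for the beads is

(12) D and U are present when i′ = 2. L and R are present when i = 2, and also when i = 3 and i′ = 2.

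The rule for the edges is the following table.

| Edge | Used when | Dark when |
|---|---|---|
| h₀ | j = 3; or j = 2 and j′ ≤ 1 | i = 4; or i = 3 and i′ ≠ 2 |
| h₁ | j = 2 and j′ ≥ 2 | i = 3 and i′ ≠ 2 |
| v₀ | j′ = 2 and j ≤ 2 | i′ = 3 and i ≠ 4 |
| v₁ | j′ = 2 and j ≥ 3 | i′ = 3 and i ≠ 2 |
| p₀ | j ≥ 2 and j′ ≤ 1 | never |
| p₁ | j ≥ 2 and j′ ≥ 2 | never |
| q₀ | j′ ≥ 2 and j ≤ 1 | never |
| q₁ | j′ ≥ 2 and j ≥ 2 | never |

The point of (12) is that, when i = 3, the two pairs of beads are present or absent together. At that moment the routes joining them can be exchanged.

The used edges form a matching of H, whatever j is. Let M(j) be the matching of G which they determine. Let S(i) consist of the present nodes, together with all nodes of each hexagon neither of whose two crossing edges is dark.

Condition (c) is immediate. For (d), observe that a mark 0 has everywhere the same effect as a missing wire. Observe also that no rule for presence or darkness distinguishes the marks 5 and 0, except the rule for terminals.

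For (b), assume the marks are compatible. We check three statements.

(13) Every present node meets a used edge.

A relay node meets either its relay edge or a used rail. A present terminal has j_w ≥ 1, so it meets a used link or rail. A bead which is present because its wire has i_w = 2 has j_w = 1 or 2. It meets a used link in the first case, and a used h or v edge in the second. In the remaining case of (12), i = 3, so j = 2 or 3, and h₀ or h₁ is used.

(14) Both ends of a used edge are absent if it is dark, and both are present if it is not.

A used link has i_w = 1 or 2. It is dark with absent ends in the first case, and not dark with present ends in the second. A used rail or relay has present ends, since j_w ≥ 2 implies i_w ≥ 2. A used h₂ has i_w = 2 or 3, and the rule for a turn applies.

If h₀ is used then i is 2, 3, or 4, and if h₁ is used then i is 2 or 3. In these ranges the condition for darkness is exactly the condition that L and R be absent. If v₀ is used then i ≠ 4, and if v₁ is used then i ≠ 2. In both cases i′ is 2 or 3, and the edge is dark exactly when i′ = 3, that is, when D and U are absent.

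(15) A used edge which is not dark crosses no dark edge.

In a cell where a wire turns, only links and h₂ can be dark. By (11), no two of the links, h₂, and p₂ cross, so there is nothing more to check there. In any other cell, take in turn each edge which is used and not dark, and consult (11). The rails which it crosses may be ignored.

- For a horizontal link, i = 2. So v₁ is not dark.
- For a vertical link, i′ = 2. So h₁ is not dark.
- For h₀, either j = 3, which forces i = 3 and i′ = 2, or else j′ ≤ 1. In both cases i′ ≤ 2, so v₀ is not dark.
- For h₁, either i = 2 or i′ = 2, so v₁ is not dark. Also i′ ≥ j′ ≥ 2, so the link at U is not dark.
- For v₀, i′ = 2 and i ≤ 3. So h₀ is not dark.
- For v₁, i′ = 2 and i ≥ 3. So neither h₁ nor the link at L is dark.
- For p₀, i′ ≤ 2. So neither v₀ nor v₁ is dark.
- For p₁, i′ ≥ 2. So the link at D is not dark.
- For q₀, i ≤ 2. So neither h₀ nor h₁ is dark.
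- For q₁, i ≥ 2. So the link at R is not dark.

Now consider any used edge of H. If it is dark, its ends and all hexagons on it are outside S(i). If it is not dark, they are all inside S(i), by (14) and (15). Each hexagon is wholly inside or wholly outside. Hence no edge of M(j) has exactly one end in S(i).

By (13), and because all hexagon nodes are covered, every node of S(i) meets an edge of M(j). Thus (b) is verified, and theorem (W) is proved.

## Section 8

We turn to the upper bound of theorem (X). Let G have n nodes and at most k disjoint odd circuits. We first find a set Y of nodes such that G − Y is bipartite and

(16) |Y| ≤ 8 √(kn ln(k+1)).

Put λ = 4√(n ln(k+1)/k) and ε = 4 ln(k+1)/λ. Start with Y empty, and repeat the following while the current graph has an odd circuit. Take a shortest one, Z, of length 2h + 1. If 2h + 1 ≤ λ, put its nodes in Y and delete them.

Otherwise choose two nodes of Z such that every node of Z is within distance ⌈h/2⌉ of one of them. For each of the two, let B_ρ be the ball of radius ρ about it in the current graph. For ρ ≤ h − 1 this ball induces a bipartite graph, since an edge within one of its layers would give an odd closed walk shorter than Z. There is a ρ with ⌈h/2⌉ − 1 ≤ ρ ≤ h − 1 such that

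(17) |B_{ρ+1} − B_ρ| ≤ ε ( |B_{ρ+1}| + n/k ).

For if not, |B_ρ| + n/k would grow by a factor greater than e^ε at each of more than λ/4 steps. It would then grow by a factor greater than k + 1, whereas it lies between n/k and n + n/k. Put both layers B_{ρ+1} − B_ρ in Y, and delete both balls B_{ρ+1}.

An odd circuit of the current graph which avoids Y cannot meet a deleted ball, since it would then lie in the bipartite part B_ρ. So G − Y is bipartite when the process stops. Each round deletes all of Z, so there are at most k rounds. Each node lies in at most two deleted balls. By (17), |Y| ≤ kλ + ε(2n + 2n), which is (16).

Fix a proper 2-coloring of G − Y. Each of its 2^{|Y|} extensions to Y determines the bipartite subgraph of edges with unlike ends. Every matching lies in one of these subgraphs, since each matched node of Y can be colored unlike its mate.

For each such subgraph take a nonnegative vector on its edges, and a scalar which bounds the sum of that vector at every node. Require the scalars to sum to one, and let x be the sum of the vectors. Since (1) and (2) describe the matchings of a bipartite graph, this is an extension of C. Its size is at most n² 2^{|Y|}, which proves the upper bound.

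Finally we reduce the degrees in the example with d = 0. Its degrees are bounded by an absolute constant. Replace a node v of degree at least four by a path v′, a, v″, giving two consecutive edges of v to v′ and the rest to v″. Repeat until all degrees are at most three. The number of nodes grows by a bounded factor.

The new graph lies on the same Möbius band. Contracting the new paths preserves the parity of a circuit, so odd circuits are still one-sided and any two meet. The matchings which cover every new middle node a are the vertices of a face, and this face projects onto the old polyhedron C. Passing to a face or a projection does not increase the least size of an extension. This completes the proof of theorem (X).

The half twists were used only to count disjoint odd circuits. If they are omitted for d = 0, with the order of the terminal lanes reversed accordingly, the surface is an annulus. The bound 2^{Ω(√n)} therefore holds also for plane graphs with at most two odd faces. For growing k, the logarithmic gap between the two exponents in theorem (X) remains open.

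## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. **89,** 3–44 (1998).

[2] F. Barahona, On cuts and matchings in planar graphs, Math. Programming **60,** 53–68 (1993).

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. **68,** 702–732 (2004).

[4] G. Braun and S. Pokutta, The matching polytope does not admit fully-polynomial size relaxation schemes, Proc. SODA (2015); arXiv:1403.6710.

[5] M. Conforti, S. Fiorini, T. Huynh, and S. Weltge, Extended formulations for stable set polytopes of graphs without two disjoint odd cycles, Math. Programming **192,** 547–566 (2022).

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. NBS **69B,** 125–130 (1965).

[7] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary, Extended formulations, nonnegative factorizations, and randomized communication protocols, Proc. ISCO, Lecture Notes in Comput. Sci. **7422,** 129–140 (2012).

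[8] N. Garg, V. V. Vazirani, and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, SIAM J. Comput. **25,** 235–251 (1996).

[9] A. M. H. Gerards, Compact systems for T-join and perfect matching polyhedra of graphs with bounded genus, Oper. Res. Lett. **10,** 377–382 (1991).

[10] M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. **47,** 241–269 (2018).

[11] J. W. Grossman, D. M. Kulkarni, and I. E. Schochetman, On the minors of an incidence matrix and its Smith normal form, Linear Algebra Appl. **218,** 213–224 (1995).

[12] E. Győri, A. V. Kostochka, and T. Łuczak, Graphs without short odd cycles are nearly bipartite, Discrete Math. **163,** 279–284 (1997).

[13] X. Jia, O. Svensson, and W. Yuan, The exact bipartite matching polytope has exponential extension complexity, Proc. SODA (2023).

[14] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math (October 2026).

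[15] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM **64,** article 41 (2017).

[16] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. **43,** 441–466 (1991).
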